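# Sharp Bounds on the Number of Local Optima of Weber's Problem with Attraction and Repulsion under Polyhedral Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A new facility is to be placed among $p\ge1$ attracting and $q$ repelling facilities in $\mathbb R^d$, $d\ge2$. Each existing facility has its own polyhedral gauge, not necessarily symmetric, whose unit ball has at most $G\ge d+1$ facets. For the plane, Nickel and Dudenhöffer bounded the number of local optima by $O((p+q)^2G^2)$. We show that the largest possible number of strict local minimizers in the plane is exactly

$$\min\Big\{p+\binom p2(G-1)^2,\ \ 1+q(G-1)+\binom q2(G-1)^2\Big\}.$$

For $p>q$ we find the exact maximum in every dimension, namely $\sum_{j=0}^d\binom qj(G-1)^j$. For $p\le q$ and $d\ge3$ we determine the leading term as $p\to\infty$ and, for fixed $p\ge2$ and $q$, the exponent of $G$.

**Keywords:** location theory, global optimization, d.c. functions, local optima, cyclic arrangements

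# 1 Introduction

Let $Ex_1,\dots,Ex_M\in\mathbb R^d$ be existing facilities with nonzero weights $w_m$ and polyhedral gauges $\gamma_m$. Weber's problem with attraction and repulsion asks for a minimizer of

$$f(X)=\sum_{m=1}^M w_m\gamma_m(X-Ex_m).$$

Let $p$ be the number of positive weights and $q$ the number of negative weights, and suppose that every unit ball has at most $G$ facets. We assume throughout that $d\ge2$, $p\ge1$ and $G\ge d+1$. We write $L_d(p,q,G)$ for the largest number of strict local minimizers of $f$, taken over all locations, weights and gauges.

Nickel and Dudenhöffer [8] solve the planar problem, classified as $1/\mathbf P/w_m\gtrless0/\gamma_m/\sum$, by discretization. From each facility they draw the halflines through the extreme points of its unit ball. They show that the set $\mathcal I$ of the $O(M^2G^2)$ intersection points suffices for finding all local optima [8, Corollary 3.4]. The local optima are needed in their treatment of forbidden regions, because one of them may become the best feasible point. This raises the question of how many of the candidates can be locally optimal at the same time.

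Two lines of earlier work bear on this question. The first uses the d.c. structure of $f$, as in Chen, Hansen, Jaumard and Tuy [2]. For polyhedral gauges, whose cell structure goes back to Durier and Michelot [3], one may search only the grid of the attracting facilities, or solve one convex problem for each linear piece of the repelling part. See Wagner, Martínez-Legaz and Tammer [9] and Löhne and Wagner [5]. The second line counts faces in arrangements of convex piecewise linear functions. Montúfar, Ren and Zhang [7] found the maximum number of regions, and Bihan [1] the maximum number of transversal intersection points.

Together these results give upper bounds for $L_d$, which we derive in Section 2. They do not show that the bounds can be reached, since at a local minimizer the slopes of all $M$ terms have to balance. For the rectilinear norm, the separation of variables in [8, Section 5] easily yields examples with order $M^2$ local optima. We know of no earlier determination of the maximum, or of its dependence on $G$.

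Our contribution is a set of matching constructions, with the following results.

- If $p>q$, then $L_d(p,q,G)=\sum_{j=0}^d\binom qj(G-1)^j$ (Theorem 3.1). The repelling part can have the largest possible number of regions, with a local minimizer in every one of them.
- If $p\le q$, then $L_2(p,q,G)=p+\binom p2(G-1)^2$ (Theorem 4.1). This completes the planar case.
- For fixed $d$ and $K=\min\{p,q\}\to\infty$, we have $L_d(p,q,G)=(1+O(1/K))\binom Kd(G-1)^d$, uniformly in $G$ (Theorem 5.1).
- For fixed $d$, $p\ge2$ and $q\ge1$, we have $L_d(p,q,G)=\Theta(G^{\min\{q,\,d,\,\lfloor(d+p)/2\rfloor\}})$ (Theorem 5.2).

In particular, the worst-case size of $\mathcal I$, viewed as a bound on the number of local optima, can be improved asymptotically by the factor $4$ and by no more.

Section 2 contains the tools and the upper bounds. Section 3 treats the case $p>q$. Section 4 treats the plane, including convex forbidden regions, and Section 5 the remaining cases. Section 6 lists what is left open.

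# 2 Definitions and basic concepts

We put $k:=G-1$ and $a_+:=\max\{a,0\}$, and we abbreviate

$$N_d(q,G):=\sum_{j=0}^d\binom qj k^j .$$

## 2.1 About the distance functions

The gauges whose unit balls have at most $G$ facets are the functions $\gamma(X)=\max_{v\in A}\langle v,X\rangle$, where $A$ is a polytope with at most $G$ vertices and $0\in\operatorname{int}A$. In the plane, facets and extreme points are equally many, so $G$ has the same meaning as in [8].

It is convenient to construct examples in a slightly larger class. Let

$$\varphi(X)=\max_s\,(\langle v_s,X\rangle+b_s)$$

be a maximum of at most $G$ affine functions, its *pieces*. A piece is *active* at $X$ if it attains the maximum there. We call $\varphi$ **admissible** if

1. all pieces have the same value at some point, or
2. all gradients $v_s$ are orthogonal to some unit vector.

The second case may be thought of as a facility at infinity. The zero function is admissible. We write $\varphi^\infty(U):=\max_s\langle v_s,U\rangle$.

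## 2.2 About the objective function

A **model of type $(p,q)$** is a function

$$F(X)=\sum_{m=1}^p g_m(X)-\sum_{m=1}^q h_m(X)+\langle c,X\rangle$$

with admissible $g_m$ and $h_m$. Put $F^\infty:=\sum g_m^\infty-\sum h_m^\infty+\langle c,\cdot\rangle$. Since $F-F^\infty$ is bounded, $F$ is *coercive* (tends to $+\infty$ at infinity) if and only if $F^\infty(U)>0$ for all $U\ne0$. Since $F$ is piecewise linear, $X$ is a strict local minimizer if and only if the directional derivative $F'(X;U)$ is positive for all $U\neq0$.

**Lemma 2.1.** *Suppose that a coercive model of type $(p',q')$ has $N$ strict local minimizers. Then $L_d(p,q,G)\ge N$ for all $p\ge p'$ and $q\ge q'$. An instance showing this can be chosen with distinct locations, weights $\pm1$ and a coercive objective.*

**Proof.** After adding zero functions and repeating pieces, the model has type $(p,q)$ and every term has exactly $G$ pieces. Choose disjoint closed balls around the $N$ minimizers such that $F$ is larger on the boundary of each ball than at its center. These inequalities and coercivity survive small changes of the coefficients. We make three such changes in turn.

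First, if all gradients of a term are orthogonal to the unit vector $u$, replace $v_s$ by $v_s+\varepsilon b_su$. All its pieces then vanish at $-u/\varepsilon$. Every term now has the form $\max_s\langle v_s,X-a\rangle+\text{const}$.

Second, move the points $a$ and the vectors $v_s$ so that the $p+q$ points are distinct and the gradients of each term have a $d$-dimensional convex hull. This is possible because $G\ge d+1$. Call these polytopes $A_m$ for $g_m$ and $A'_m$ for $h_m$.

Third, fix a finite polyhedral subdivision of $\mathbb R^d$ on whose faces $F$ is affine. Move $c$ so that $F$ is constant on no face of positive dimension. All local minimizers are then vertices of the subdivision. They are strict, because a non-strict local minimizer is a limit of other local minimizers. Each of the $N$ balls contains one.

By coercivity,

$$\sum_m A'_m-c\ \subseteq\ \operatorname{int}\sum_m A_m=\sum_m\operatorname{int}A_m .$$

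Choose $z'_m\in\operatorname{int}A'_m$, and then $z_m\in\operatorname{int}A_m$ with $\sum z_m=\sum z'_m-c$. The polytopes $A_m-z_m$ and $A'_m-z'_m$ define gauges. Placed at the points $a$ with weights $+1$ and $-1$ respectively, they give a Weber objective that differs from $F$ by a constant. □

All our lower bounds come from this lemma, so they hold for instances with a finite global optimum.

**Remark.** The set of local minimizers may contain edges or cells [8, Theorem 3.3]. Counting its compact components instead of the strict minimizers gives the same maximum. Indeed, $f$ is constant on such a component and larger on the rest of a neighborhood of it. A small generic linear term, which can be absorbed in one gauge, therefore leaves a strict minimizer near each component.

## 2.3 Regions and vertices

For a maximum $\varphi$ of affine functions, let $T_\varphi(X)$ be the linear span of the differences of the gradients active at $X$. We use three published results.

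**Theorem 2.2.**

**a)** (Montúfar, Ren and Zhang [7, Theorem 3.6]) *A sum of $q$ maxima of at most $G$ affine functions on $\mathbb R^d$ has at most $N_d(q,G)$ regions of linearity.*

**b)** (Bihan [1, Theorem 1.5]) *Let $\varphi_1,\dots,\varphi_d$ be maxima of at most $G$ affine functions on $\mathbb R^d$. There are at most $k^d$ points $X$ at which $T_{\varphi_1}(X),\dots,T_{\varphi_d}(X)$ are lines spanning $\mathbb R^d$.*

**c)** (McMullen [6]) *For fixed $n$, a polyhedron in $\mathbb R^n$ defined by $N$ inequalities has $O(N^{\lfloor n/2\rfloor})$ vertices.*

Write $f=g-h$, where $g=g_1+\dots+g_p$ is the sum of the attracting terms. Call $X$ an **attracting vertex** if $\sum_m T_{g_m}(X)=\mathbb R^d$.

**Lemma 2.3.** *The function $f$ has at most $N_d(q,G)$ strict local minimizers, and each of them is an attracting vertex.*

**Proof.** On each closed region of linearity of $h$, the function $f$ is convex and so has at most one strict local minimizer. Theorem 2.2 a) gives the bound.

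If $U\ne0$ is orthogonal to all $T_{g_m}(X)$, then $g$ is affine on a segment with midpoint $X$ and direction $U$. On this segment $f$ is concave, so $X$ is not a strict local minimizer. □

**Lemma 2.4.** *The number of attracting vertices is at most*

**a)** *$p+\binom p2k^2$ if $d=2$;*

**b)** *$\binom pdk^d+O((pG)^{d-1})$ for fixed $d$;*

**c)** *$O(G^{\lfloor(d+p)/2\rfloor})$ for fixed $d$ and $p$.*

**Proof.** Suppose that $\sum_{m\in S}T_{g_m}(X)=\mathbb R^d$ and $|S|=j$. Then $(X,(g_m(X))_{m\in S})$ is a vertex of

$$\{(Y,\zeta)\in\mathbb R^{d+j}:\ \zeta_m\ge g_m(Y)\text{ for }m\in S\}.$$

This polyhedron is defined by at most $jG$ inequalities. By Theorem 2.2 c), a given $S$ accounts for $O(G^{\lfloor(d+j)/2\rfloor})$ points. Taking $j=p$ proves c).

Now assign to each attracting vertex a set $S$ of least size. Adding subspaces one at a time shows that $|S|\le d$, and that $|S|<d$ if one of the subspaces has dimension at least two. By Theorem 2.2 b), each set of size $d$ is therefore assigned at most $k^d$ times. Each smaller set is assigned $O(G^{d-1})$ times, which proves b).

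Finally, $T_{g_m}(X)$ is orthogonal to the vector from facility $m$ to $X$. Hence $S=\{m\}$ occurs only when $X$ is the location of that facility. This proves a). □

# 3 More attracting than repelling facilities

**Theorem 3.1.** *If $p>q$, then*

$$L_d(p,q,G)=\sum_{j=0}^d\binom qj(G-1)^j .$$

The idea is to pair each repelling term with an almost identical attracting term. Their difference is nearly flat, apart from $k$ narrow steps. We put these steps on a slope, where each step has to rise in the direction in which the slope falls. The required orientation of a step varies from one intersection point to another. In a cyclic arrangement (see [10]) it turns out to be the sign of an affine function, so a slight tilt of the repelling term gives the correct orientation at all intersection points at once. The use of $k$ parallel hyperplanes per term is taken from the region count in [7, Proposition 3.4].

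For a point $X=(x_0,\dots,x_{d-1})$ and a direction $U=(u_0,\dots,u_{d-1})$ put

$$\Phi_X(t):=t^d+\sum_{i=0}^{d-1}x_it^i,\qquad U(t):=\sum_{i=0}^{d-1}u_it^i .$$

Let $0<t_1<\dots<t_q<1$. For $S\subseteq\{1,\dots,q\}$ with $j:=|S|\le d$, put $\omega_S(t):=\prod_{m\in S}(t-t_m)$. Let $X_S$ be the unique solution of

$$\Phi_X(t_m)=0\quad(m\in S),\qquad x_i=1\quad(j\le i<d).$$

**Lemma 3.2.** *If the nodes $t_m$ are small enough, then for every such $S$ the point $X=X_S$ satisfies:*

**a)** *$x_i<1$ for $i<j$;*

**b)** *$\Phi_X(t_m)\ne0$ for $m\notin S$;*

**c)** *$\Phi_X'(t_m)$ has the sign $\sigma_m:=\operatorname{sign}\omega_S'(t_m)$ for $m\in S$.*

**Proof.** Divide with remainder:

$$t^j+t^{j+1}+\dots+t^d=\omega_S(t)a(t)+b(t),\qquad\deg b<j .$$

The polynomial $\omega_Sa$ satisfies the equations defining $X_S$, so $\Phi_{X_S}=\omega_Sa$. Its coefficients of degree less than $j$ are those of $-b$.

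Quotient and remainder depend continuously on the coefficients of a monic divisor. As the nodes tend to $0$, we have $\omega_S\to t^j$, and hence $b\to0$ and $a\to1+t+\dots+t^{d-j}$. The first limit gives a). The second makes $a$ positive on $[0,1]$, which gives b) and c). □

Fix such nodes.

**Lemma 3.3.** *For every $S$ there are positive numbers $\lambda_m$ $(m\in S)$ and $\beta_i$ $(j\le i<d)$ such that, for all $U$,*

$$\sum_{i=0}^{d-1}u_i=\sum_{m\in S}\lambda_m\sigma_mU(t_m)+\sum_{i=j}^{d-1}\beta_iu_i .$$

**Proof.** For $S=\emptyset$ take $\beta_i=1$. Otherwise, note that the left side is $U(1)$ and interpolate $U$ at the nodes of $S$. In the value of the interpolating polynomial at $1$, the coefficient of $U(t_m)$ is

$$\frac{\omega_S(1)}{(1-t_m)\,\omega_S'(t_m)},$$

which has sign $\sigma_m$. The monomials $t^i$ with $i<j$ are interpolated exactly. For $i\ge j$, the error at $1$ is $\beta_i=\omega_S(1)\binom ij\xi_i^{\,i-j}$ for some $\xi_i\in(0,1)$, and this is positive. □

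**Proof of Theorem 3.1.** The upper bound is Lemma 2.3. For the lower bound, fix $\Lambda$ larger than all numbers $\lambda_m$ and $\sum_i\beta_i$ occurring in Lemma 3.3. With small parameters $\tau,\eta>0$, chosen in this order, put $\psi(a):=\sum_{r=1}^k(a-r\tau)_+$ and

$$F(X):=\Lambda\max\{0,x_0-1,\dots,x_{d-1}-1\}-\sum_{i=0}^{d-1}x_i+\Lambda\sum_{m=1}^q\Big[\psi\big(\Phi_X(t_m)\big)-\psi\big(\Phi_X(t_m-\eta)\big)\Big].$$

The first term has $d+1\le G$ pieces, all vanishing at $(1,\dots,1)$. Each term involving $\psi$ is a maximum of $k+1=G$ pieces whose gradients are multiples of one vector. So $F$ is a model of type $(q+1,q)$.

*The points.* For $|S|=j\le d$ and $r\in\{1,\dots,k\}^S$, let $X_{S,r}$ be the solution of

$$\Phi_X(t_m)=r_m\tau\quad(m\in S),\qquad x_i=1\quad(j\le i<d).$$

As $\tau\to0$, this point tends to $X_S$. Fix $\tau$ so small that every $X=X_{S,r}$ satisfies a) and c) of Lemma 3.2, and also $|\Phi_X(t_m)|>k\tau$ for $m\notin S$. The values $\Phi_X(t_m)$ then determine $S$ and $r$. We thus have $N_d(q,G)$ distinct points.

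*The directional derivatives.* Let $X=X_{S,r}$ and $\|U\|=1$, and consider the $m$-th bracket in $F$ for small $\eta$.

If $m\notin S$, both arguments lie in the same open interval of linearity of $\psi$. The derivative of the bracket is then $O(\eta)$.

If $m\in S$, the first term of the bracket has derivative $(r_m-1)U(t_m)+U(t_m)_+$. The second argument lies slightly below $r_m\tau$ if $\sigma_m=1$, and slightly above it if $\sigma_m=-1$. The slope of $\psi$ there is $r_m-1$ or $r_m$, respectively. In both cases the bracket has derivative $(y_m)_++O(\eta)$, where $y_m:=\sigma_mU(t_m)$.

With $\mu:=\max\{0,u_j,\dots,u_{d-1}\}$, Lemma 3.3 now gives

$$F'(X;U)=\sum_{m\in S}\big(\Lambda(y_m)_+-\lambda_my_m\big)+\Big(\Lambda-\sum_{i=j}^{d-1}\beta_i\Big)\mu+\sum_{i=j}^{d-1}\beta_i(\mu-u_i)+O(\eta).$$

All terms before $O(\eta)$ are nonnegative and independent of $\eta$. If they all vanish, then $u_i=0$ for $i\ge j$ and $U(t_m)=0$ for $m\in S$. The polynomial $U(t)$ would have degree less than $j$ and $j$ roots, contradicting $U\ne0$. The sum of these terms therefore has a positive minimum on the unit sphere. For small $\eta$, every $X_{S,r}$ is a strict local minimizer.

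*Coercivity.* For $\|U\|=1$ we have

$$F^\infty(U)=\Lambda\max\{0,u_0,\dots,u_{d-1}\}-\sum_{i=0}^{d-1}u_i+O(\eta).$$

This is the expression just examined, for $S=\emptyset$, so it is positive for small $\eta$. Lemma 2.1 completes the proof. □

# 4 The planar case

## 4.1 Counting the local optima of $1/\mathbf P/w_m\gtrless0/\gamma_m/\sum$

**Theorem 4.1.** *If $p\le q$, then $L_2(p,q,G)=p+\binom p2(G-1)^2$.*

Here all crossings of attracting halflines have to be local minimizers, and so do the attracting facilities themselves. We can therefore no longer place the facilities at infinity. We also replace the constant slope of Section 3 by a varying one, obtained by mixing each repelling gauge with a small part of the next attracting gauge.

**Proof.** The upper bound follows from Lemmas 2.3 and 2.4 a). By Lemma 2.1 it suffices to construct a coercive model of type $(p,p)$ with $p+\binom p2k^2$ strict local minimizers. Note that $k\ge2$. Again we fix a small $\tau>0$ first and then a small $\eta>0$.

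*The construction.* For $X=(x,y)$ and $1\le m\le p+1$ put

$$\ell_m(X):=x+my-m^2,\qquad\rho(X):=2p+1-y,\qquad n_m:=(1,m),\qquad e:=(0,1).$$

At the point $Z_{i,j}:=(-ij,\,i+j)$ we have

$$\ell_m=(m-i)(j-m),\qquad\rho=2p+1-i-j.\tag{4.1}$$

For $m\le p$ choose numbers $0=\alpha_{m,0}<\alpha_{m,1}<\dots<\alpha_{m,k}=1$ with

$$\alpha_{m,1}>\tfrac12\quad(m<p),\qquad\alpha_{p,k-1}<\tfrac12,\tag{4.2}$$

and define

$$\Psi_m(\ell,\rho):=\max_{0\le s\le k}\big(\alpha_{m,s}\,\ell+\tau\alpha_{m,s}(1-\alpha_{m,s})\,\rho\big).$$

For $\rho>0$ and increasing $\ell$, the pieces $0,1,\dots,k$ are active in this order. The change from $s-1$ to $s$ occurs at

$$\ell=\tau\theta_{m,s}\rho,\qquad\theta_{m,s}:=\alpha_{m,s-1}+\alpha_{m,s}-1 .$$

For $\rho=0$, only piece $0$ is active if $\ell<0$, and only piece $k$ if $\ell>0$.

Let $\eta_m:=\eta$ for $m<p$ and $\eta_p:=\eta^3$, and put

$$g_m:=\Psi_m(\ell_m,\rho),\qquad h_m:=(1-\eta)\,\Psi_m\Big(\ell_m+\frac{\eta_m}{1-\eta}(\ell_{m+1}+1),\ \rho\Big).$$

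In each case the two arguments have a common zero, so these functions are admissible. The gradients of their $s$-th pieces are

$$v_{m,s}=\alpha_{m,s}n_m-\tau\alpha_{m,s}(1-\alpha_{m,s})e,\qquad v'_{m,s}=(1-\eta)v_{m,s}+\eta_m\alpha_{m,s}n_{m+1}.\tag{4.3}$$

The polygon $A_m:=\operatorname{conv}\{v_{m,0},\dots,v_{m,k}\}$ is two-dimensional and has the edge $[0,n_m]$. Choose $z\in\operatorname{int}A_1$, independently of $\eta$, and set

$$F(X):=\sum_{m=1}^p\big(g_m(X)-h_m(X)\big)-\eta^2\langle z,X\rangle .$$

*The crossings.* For $1\le i<j\le p$ and $1\le r,s\le k$, let $X$ be the solution of

$$\ell_i=\tau\theta_{i,r}\rho,\qquad\ell_j=\tau\theta_{j,s}\rho .$$

As $\tau\to0$, it tends to $Z_{i,j}$. For small $\tau$ these are $\binom p2k^2$ distinct points with $\rho>0$. By (4.1), at $Z_{i,j}$ we have

$$\ell_{i+1}+1=j-i>0,\qquad\ell_{j+1}+1=i-j<0 .$$

For small $\tau$, and then small $\eta$, the active pieces at $X$ are therefore as follows.

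| index | active in $g_m$ | active in $h_m$ |
|---|---|---|
| $m<i$ or $m>j$ | $0$ | $0$ |
| $m=i$ | $r-1,\ r$ | $r$ |
| $i<m<j$ | $k$ | $k$ |
| $m=j$ | $s-1,\ s$ | $s-1$ |

Put $a:=v_{i,r-1}-v_{i,r}$ and $b:=v_{j,s}-v_{j,s-1}$. The table and (4.3) give

$$F'(X;U)=\langle a,U\rangle_++\langle b,U\rangle_+-\langle\eta R+O(\eta^2),U\rangle,\tag{4.4}$$

where the vector $R$ does not depend on $\eta$. As $\tau\to0$, the vectors $a$ and $b$ tend to positive multiples of $-n_i$ and $n_j$. Since $n_{m+1}-n_m=e$, the vector $R$ tends to

$$R_0=\begin{cases}(\alpha_{i,r}+j-i-1+\alpha_{j,s-1})\,e&\text{if }j<p,\\[2pt](\alpha_{i,r}+j-i-1)\,e-\alpha_{p,s-1}\,n_p&\text{if }j=p.\end{cases}$$

Substitute $e=(n_j-n_i)/(j-i)$. Then $R_0$ is a combination of $-n_i$ and $n_j$ with positive coefficients. For $j=p$ this uses (4.2):

$$\frac{\alpha_{i,r}+j-i-1}{j-i}\ge\alpha_{i,r}>\frac12>\alpha_{p,s-1}.$$

Hence, for small $\tau$, the vectors $a,b$ are independent and $R$ lies in the interior of their cone. For small $\eta$, the vector $\eta R+O(\eta^2)$ in (4.4) then equals $\lambda a+\mu b$ with $0<\lambda,\mu<1$. It follows that

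$$F'(X;U)=\big(\langle a,U\rangle_+-\lambda\langle a,U\rangle\big)+\big(\langle b,U\rangle_+-\mu\langle b,U\rangle\big)>0\qquad(U\ne0).$$

*The facilities.* For $m\le p$ let $E_m:=Z_{m,\,2p+1-m}$. These are $p$ distinct points with $\rho=0$, so they differ from the crossings. At $E_m$ all pieces of $g_m$ are active. By (4.1), $\ell_i$ has the sign of $i-m$ there for all $i\le p$, and $\ell_{m+1}+1=2(p-m)+1>0$.

So, for small $\eta$, only piece $k$ is active in $h_m$ and in $g_i,h_i$ for $i>m$, and only piece $0$ is active in $g_i,h_i$ for $i<m$. Therefore

$$F'(E_m;U)=\max_{v\in A_m}\langle v-c_m,U\rangle,$$

where, by (4.3) and telescoping,

$$c_m=n_m+\sum_{i=m}^p(\eta_in_{i+1}-\eta n_i)+\eta^2z=(1-\eta)n_m+\eta^2z+\eta^3n_{p+1}.$$

We must show that $c_m\in\operatorname{int}A_m$. Give the vector $\alpha n_m-\beta e$ the coordinates $(\alpha,\beta)$. Near the vertex $(1,0)$, the interior of $A_m$ is described by

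$$0<\beta<\tau\alpha_{m,k-1}(1-\alpha).$$

Since $z\in\operatorname{int}A_1$, we have $z=\alpha^*n_1-\beta^*e$ with $\alpha^*,\beta^*>0$. As $n_1=n_m-(m-1)e$, the coordinates of $c_m$ are

$$\alpha=1-\eta+O(\eta^2),\qquad\beta=\big(\beta^*+(m-1)\alpha^*\big)\eta^2+O(\eta^3).$$

Both inequalities hold for small $\eta$. So $E_m$ is a strict local minimizer.

*Coercivity.* Let $\|U\|=1$. For $m<p$ we have $\alpha_{m,s}n_{m+1}\in A_{m+1}$. Hence (4.3) gives

$$h_m^\infty(U)\le(1-\eta)g_m^\infty(U)+\eta g_{m+1}^\infty(U)\quad(m<p),\qquad h_p^\infty(U)\le(1-\eta)g_p^\infty(U)+O(\eta^3).$$

Summing, and using $g_1^\infty\ge0$, we obtain

$$F^\infty(U)\ge\eta g_1^\infty(U)-\eta^2\langle z,U\rangle-O(\eta^3)\ge\eta^2\max_{v\in A_1}\langle v-z,U\rangle-O(\eta^3).$$

This is positive for small $\eta$, uniformly in $U$, because $z\in\operatorname{int}A_1$. □

**Corollary 4.2.** *For all $p\ge1$, $q\ge0$ and $G\ge3$,*

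$$L_2(p,q,G)=\min\Big\{p+\binom p2k^2,\ \ 1+qk+\binom q2k^2\Big\}.$$

*Among all planar instances with $M$ facilities, the largest number of strict local minimizers is*

$$K+\binom K2k^2\quad\text{if }M=2K,\qquad\quad 1+Kk+\binom K2k^2\quad\text{if }M=2K+1 .$$

*The largest size of the candidate set $\mathcal I$ is $M+\binom M2k^2$. The ratio of these two maxima tends to $1/4$ as $M\to\infty$.*

**Proof.** Both expressions in the minimum are upper bounds, and one of them is attained by Theorem 3.1 or Theorem 4.1. The first increases with $p$ and the second with $q$. For $p+q=M$ we therefore compare the largest $p\le q$ with the largest $q<p$, and find that $p=\lceil M/2\rceil$ is best. (Without attracting facilities $f$ is concave and has no strict local minimizer.)

The set $\mathcal I$ is the set of attracting vertices obtained when all $M$ weights are made positive. Lemma 2.4 a) bounds its size. The attracting facilities of an extremal instance for $p=q=M$ reach this bound, by Lemma 2.3. □

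## 4.2 Restricted problems

The leading term is the same when a convex forbidden region is present.

**Corollary 4.3.** *Consider the planar problem on $\mathbb R^2\setminus\operatorname{int}\mathcal R$. The largest number of strict local minimizers, over all instances and all compact convex sets $\mathcal R$, lies between $L_2(p,q,G)$ and $L_2(p,q,G)+2pG$.*

**Proof.** For the lower bound, place $\mathcal R$ away from the minimizers of an extremal instance.

For the upper bound, a strict local minimizer outside $\mathcal R$ is also one for the unrestricted problem. Let $X\in\partial\mathcal R$ be a strict local minimizer, and take a supporting line of $\mathcal R$ at $X$. This line is feasible. As in Lemma 2.3, the attracting part $g$ cannot be affine on it near $X$. So $X$ lies on a halfline of an attracting facility that is not contained in the supporting line. It follows that $X$ is an endpoint of the intersection of this halfline with $\mathcal R$. There are at most $2pG$ such endpoints. □

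## 4.3 An illustrative example

Example 3.1 of [8] has two attracting and two repelling facilities, with at most four extreme points per unit ball. By Corollary 4.2, an instance of this size can have $11$ strict local minimizers but not $12$. Further values for $G=4$ are given in the following table.

| $M$ | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| largest size of $\mathcal I$ | 30 | 58 | 95 | 415 | 44650 |
| largest number of strict local minimizers | 4 | 11 | 16 | 95 | 11075 |

# 5 The remaining cases in higher dimensions

For $d\ge3$ and $p\le q$ we do not have an exact formula. We determine the growth of $L_d$ when the number of facilities is large, and when it is fixed.

**Theorem 5.1.** *Let $K=\min\{p,q\}\ge d$. Then*

$$L_d(p,q,G)=\big(1+O(1/K)\big)\binom Kd(G-1)^d,$$

*where the implied constant depends only on $d$.*

**Proof.** The model of type $(K,K-1)$ from Section 3 and Lemma 2.1 give

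$$L_d(p,q,G)\ge\binom{K-1}dk^d=\Big(1-\frac dK\Big)\binom Kdk^d .$$

The upper bound $\binom Kdk^d+O((KG)^{d-1})$ follows from Lemma 2.3 if $K=q$, and from Lemmas 2.3 and 2.4 b) if $K=p$. □

With one attracting facility there is at most one strict local minimizer, since its location is the only attracting vertex. Two attracting facilities, together with $\lfloor d/2\rfloor+1$ repelling ones, already allow order $G^{\lfloor d/2\rfloor+1}$.

**Theorem 5.2.** *Fix $d\ge2$, $p\ge2$ and $q\ge1$, and put $\nu:=\min\{q,\,d,\,\lfloor(d+p)/2\rfloor\}$. Then $L_d(p,q,G)=\Theta(G^\nu)$ as $G\to\infty$.*

**Proof.** The upper bound follows from Lemmas 2.3 and 2.4 c). If $\nu=1$, then $q=1<p$ and Theorem 3.1 gives the lower bound. Let $\nu\ge2$, and put $n:=\lfloor G/(4d^2)\rfloor$, which we may assume positive.

*One block.* We use the polynomials that describe facets of cyclic polytopes (Gale [4]). For $s\ge1$ and $X\in\mathbb R^{2s-1}$ put $\Pi_X(t):=-t^{2s}+\sum_{i=1}^{2s-1}x_it^i$, and define

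$$g(X):=\max_{1\le i\le2sn}\Pi_X(i),\qquad h_j(X):=\frac1{2s}\max_{(j-1)n<i\le jn}\big(\Pi_X(2i-1)+\Pi_X(2i)\big)\quad(1\le j\le s).$$

Since $h_j\le g/s$, the function $F_s:=g-\sum_jh_j$ is nonnegative. It vanishes exactly when, for each $j$, some $i_j$ with $(j-1)n<i_j\le jn$ satisfies

$$\Pi_X(2i_j-1)=\Pi_X(2i_j)=g(X).$$

In that case

$$\Pi_X(t)=C-\prod_{j=1}^s(t-2i_j+1)(t-2i_j),$$

where $C$ is determined by $\Pi_X(0)=0$. Conversely, each such product is nonnegative at all integers, so each choice of $(i_1,\dots,i_s)$ gives a zero of $F_s$. Different choices give different sets of integer maximizers of $\Pi_X$. Thus $F_s$ has exactly $n^s$ zeros.

In the same way $F_s^\infty(U)\ge0$, and equality forces $\sum_{i=1}^{2s-1}u_it^i$ to take one value at $2s$ points. This implies $U=0$, so $F_s$ is coercive.

*Combining the blocks.* Let $p':=\min\{p,\nu\}\ge2$, and write $\nu=s_1+\dots+s_{p'}$ with positive integers $s_m$. By the definition of $\nu$,

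$$\sum_{m=1}^{p'}(2s_m-1)=2\nu-p'\le d .$$

Take the sum of the functions $F_{s_m}$ on disjoint sets of coordinates. If coordinates are left over, add their maximum norm to the attracting term of the first block.

Each term is a maximum of at most $2dn\cdot2d\le G$ pieces. Since $p'\ge2$, each term is independent of at least one coordinate and is therefore admissible. We obtain a nonnegative coercive model of type $(p',\nu)$ with exactly $n^\nu$ zeros. These are strict local minimizers, and Lemma 2.1 applies. □

# 6 Conclusions

When each facility may have its own polyhedral gauge, the worst-case number of strict local minimizers is now known exactly in the plane, and in every dimension when $p>q$. The order $M^2G^2$ in [8] is best possible, and any method that lists all local optima needs time $\Omega(M^2G^2)$ in the worst case. This is not a lower bound on the time needed to find one global optimum.

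Three questions remain open here. The first is the exact value of $L_d(p,q,G)$ for $d\ge3$ and $2\le p\le q$. The second is the exact maximum for block norms or for one common gauge, since our examples use different asymmetric gauges with very elongated unit balls. The third is the exact contribution of a forbidden region, for which Corollary 4.3 leaves a gap of $2pG$.
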